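\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Global Exponential Convergence for the Projection-Free Gradient Tracking Neurodynamic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Guo and Meng introduced a projection-free gradient-tracking flow for distributed nonnegative sparse optimization. For quadratic costs they proved that one linear matrix inequality (LMI) gives global exponential convergence from a correct tracker initialization, and a bounded bias from any other. This paper gives a shorter proof of the whole theorem under the same hypotheses. Every level set of the conserved tracking error contains an explicit equilibrium, the KKT point of a linearly tilted problem. The LMI gives convergence to that point, so the bias is a difference of two equilibria and is bounded algebraically. Neither a classification of the equilibria nor a perturbed Lyapunov estimate is needed. The conclusion is also stronger: every trajectory converges at the certified rate, and the bias constant is smaller.
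\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, gradient tracking, Lur'e systems, neurodynamic optimization.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{gents} that fit a common sparse nonnegative model to private data must solve a constrained problem through messages between neighbors. Gradient tracking \cite{next,diging} gives each agent a running estimate of the average gradient. Li, Guo and Meng \cite{lgm} coupled such a tracker to a dual variable and obtained a flow that reaches the constrained minimizer without projecting its state. Their main result, \cite[Thm.~3]{lgm}, concerns quadratic costs. If a certain LMI is feasible, every correctly initialized trajectory converges exponentially to the KKT point, and every other trajectory obeys the bias bound of \cite[Lem.~10]{lgm}.

Deriving exponential decay from such an LMI is classical. The argument goes back to Yakubovich \cite{yak}, and it appears as a contraction criterion for Lur'e systems in \cite[Thm.~1]{db} and, with general multipliers, in \cite[Lem.~3]{gpkb}. It is used in \cite{lgm} and again here. Most of the work in \cite{lgm} lies before and after this step. Before it, the equilibria are classified by a five-step proof built on an extremal argument over the graph. After it, an incorrect initialization is treated as a persistent disturbance in a second Lyapunov computation.

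For unconstrained quadratic problems in discrete time, Bin \emph{et al.} \cite{bin} analyze gradient tracking through an invariant affine subspace and an explicit equilibrium in it. We take the same view, and apply it to all the invariant subspaces at once. That an initialization error shifts the problem being solved is stated in \cite[Rem.~2]{lgm}, but convergence to the shifted solution is not proved there. Starting from this shift removes both long parts of the proof.

The paper makes three contributions.
\begin{enumerate}
\item A proof of \cite[Thm.~3]{lgm} that needs no classification of equilibria. One equilibrium is written down for each value of the conserved quantity, and one Lyapunov computation covers all initial conditions.
\item An algebraic proof of the bias bound, with a smaller constant. It consists of one substitution into the LMI.
\item Two supplements that do not use the LMI: a classification of the equilibria by a single inner product, and a bias bound in terms of the Hessians alone. The main proof uses neither.
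\end{enumerate}

Section~\ref{sec:problem} fixes the problem and Section~\ref{sec:alg} constructs the equilibria. Section~\ref{sec:conv} proves the theorem. Section~\ref{sec:supp} contains the supplements, and Section~\ref{sec:concl} concludes. No result of the cited papers is used in the proofs.

\section{Problem Formulation}
\label{sec:problem}

Agent $i\in\{1,\dots,n\}$ holds a cost $f_i:\R^d\to\R$. With $F=\frac1n\sum_if_i$, and since the $\ell_1$ norm is linear on the orthant, the problem is
\begin{equation}
\min_{\bar x\ge0}\;F(\bar x)+\kappa\one_d^\top\bar x .
\label{eq:problem}
\end{equation}
The standing hypotheses are those of \cite[Thm.~3]{lgm}.

\begin{assumption}[Quadratic Costs]
\label{as:cost}
Each $f_i$ is quadratic with Hessian $H_i\succ0$.
\end{assumption}

\begin{assumption}[Communication Graph]
\label{as:graph}
The agents communicate over a connected undirected graph with Laplacian $\mathcal L$.
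\end{assumption}

We put $L=\mathcal L\otimes I_d$ and $H=\operatorname{blkdiag}(H_1,\dots,H_n)$. A vector $v\in\R^{nd}$ has agent blocks $v_i\in\R^d$, and it is a \emph{consensus vector} if $v=\one_n\otimes\bar v$. Thus $\ker L$ consists of the consensus vectors, and the blocks of any $Lv$ sum to zero. Norms are Euclidean or spectral, $[\cdot]_+$ is the coordinatewise positive part, and $\dagger$ denotes the pseudoinverse.

\section{Algorithm and Equilibrium Construction}
\label{sec:alg}

\subsection{The Algorithm}

The flow of \cite{lgm} has state $\zeta=(m,x,q,\sigma,\lambda)\in\R^{5nd}$ and positive parameters $\varepsilon,\eta,\rho,\beta,\gamma_s,\kappa$:
\begin{equation}
\begin{aligned}
\varepsilon\dot m&=-\eta m-q+\lambda-\rho Lx-\kappa\one_{nd},\\
\dot x&=m,\\
\dot q&=-L(q+\sigma)+Hm,\\
\dot\sigma&=-Lx-\gamma_s\sigma,\\
\dot\lambda&=-(1+\beta)\lambda+[\lambda-x]_++\beta(q+\kappa\one_{nd}).
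\end{aligned}
\label{eq:flow}
\end{equation}
Let $E_x$ and $E_\lambda$ extract the $x$ and $\lambda$ components of a state, and put $B=E_\lambda^\top$ and $D=E_\lambda-E_x$. (The matrix $D$ is called $C_\Psi$ in \cite{lgm}.) Collecting the linear terms of \eqref{eq:flow} in a matrix $A$ and the constant terms in a vector $c$ gives
\begin{equation}
\dot\zeta=A\zeta+B[D\zeta]_++c .
\label{eq:lure}
\end{equation}
The right side is globally Lipschitz, so each initial state has a unique $C^1$ solution on $[0,\infty)$.

\subsection{Algorithm Properties}

The mean tracking error
\[
r(\zeta)=\frac1n\sum_{i=1}^n\bigl(q_i-\nabla f_i(x_i)\bigr)
\]
is affine in $\zeta$, with linear part $Cz=\frac1n\sum_i(z_{q,i}-H_iz_{x,i})$. The blocks of $(Az)_q-H(Az)_x=-L(z_q+z_\sigma)$ sum to zero, and $B$ and $c$ have no $x$ or $q$ components. Therefore
\begin{equation}
CA=0,\qquad CB=0,\qquad Cc=0,
\label{eq:cons}
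\end{equation}
and $r$ is constant along solutions. The standard initialization $q_i(0)=\nabla f_i(x_i(0))$ gives $r=0$.

\subsection{Equilibrium and Optimality}

The flow sees the costs only through their Hessians. It is therefore unchanged when $\mu^\top\bar x$ is added to every $f_i$, and a state with $r=\mu$ has zero mean tracking error for the new costs. This tells us where to look for its limit. For $\mu\in\R^d$, define
\begin{equation}
\begin{aligned}
\bar x^\mu&=\arg\min_{\bar x\ge0}\;F(\bar x)+(\kappa\one_d+\mu)^\top\bar x,\\
\bar\lambda^\mu&=\nabla F(\bar x^\mu)+\kappa\one_d+\mu .
\end{aligned}
\label{eq:tilt}
\end{equation}
The minimizer exists and is unique by strong convexity. Let $\zeta^\mu$ be the state in which every agent holds
\[
(m_i,x_i,q_i,\sigma_i,\lambda_i)
=(0,\ \bar x^\mu,\ \bar\lambda^\mu-\kappa\one_d,\ 0,\ \bar\lambda^\mu).
\]
In particular, $\zeta^0$ carries the KKT pair of \eqref{eq:problem}. It is the reference equilibrium of \cite{lgm}.

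\begin{lemma}[Tilted KKT Equilibria]
\label{lem:eq}
For every $\mu\in\R^d$, the state $\zeta^\mu$ is an equilibrium of \eqref{eq:flow}, with $r(\zeta^\mu)=\mu$ and $[D\zeta^\mu]_+=B^\top\zeta^\mu$.
\end{lemma}

\begin{proof}
The first-order conditions for \eqref{eq:tilt} say that $\bar x^\mu$ and $\bar\lambda^\mu$ are nonnegative with disjoint supports. Hence $[\lambda-x]_+=\lambda$ at $\zeta^\mu$, which is the last identity. Moreover $m=\sigma=Lx=Lq=0$ and $q+\kappa\one_{nd}=\lambda$, so each right side in \eqref{eq:flow} vanishes. Finally, $r(\zeta^\mu)=\bar\lambda^\mu-\kappa\one_d-\nabla F(\bar x^\mu)=\mu$.
\end{proof}

\section{Convergence Analysis}
\label{sec:conv}

\subsection{The Certificate}

The remaining hypothesis is \cite[Cond.~1]{lgm}.

\begin{condition}[Lur'e Certificate]
\label{cond}
There are $\gamma>0$, a diagonal $M\succeq0$, and a symmetric $P$ that is positive definite on $\ker C$, such that
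\[
\begin{bmatrix}
A^\top P+PA+2\gamma P & PB+D^\top M\\
B^\top P+MD & -2M
\end{bmatrix}\preceq0
\]
as a quadratic form on $\ker C\times\R^{nd}$.
\end{condition}

Put $V(e)=e^\top Pe$, and let $\underline p$ and $\overline p$ be the extreme eigenvalues of this form on $\ker C$. Multiplied out, the condition says that for all $e\in\ker C$ and $\psi\in\R^{nd}$,
\begin{equation}
e^\top P(Ae+B\psi)+\gamma V(e)\le\psi^\top M(\psi-De).
\label{eq:lmi}
\end{equation}
The positive part is nondecreasing and $1$-Lipschitz, so $[s]_+-[s']_+$ lies between $0$ and $s-s'$. Since $M$ is diagonal and nonnegative, any two states $\zeta,\zeta'$ satisfy
\begin{equation}
\psi^\top M\bigl(\psi-D(\zeta-\zeta')\bigr)\le0
\ \text{ for }\ \psi=[D\zeta]_+-[D\zeta']_+ .
\label{eq:sign}
\end{equation}

\subsection{Global Exponential Convergence and Bias}

Let $\Pi=I-C^\dagger C$ be the orthogonal projector onto $\ker C$.

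\begin{theorem}[Convergence from Every Initial State]
\label{thm:main}
Let Assumptions~\ref{as:cost} and~\ref{as:graph} and Condition~\ref{cond} hold. Let $\zeta(t)$ be any solution of \eqref{eq:flow}, and put $\mu=r(\zeta(0))$.
\begin{enumerate}
\item[(i)] The error $e=\zeta-\zeta^\mu$ stays in $\ker C$, and for all $t\ge0$,
\[
\begin{aligned}
V(e(t))&\le\exp(-2\gamma t)\,V(e(0)),\\
\|e(t)\|&\le\sqrt{\overline p/\underline p}\;\exp(-\gamma t)\,\|e(0)\|.
\end{aligned}
\]
\item[(ii)] Put $z=\zeta-\zeta^0$ and $\delta=C^\dagger\mu$. Then $(I-\Pi)z(t)=\delta$ for all $t\ge0$, and
\begin{equation}
\lim_{t\to\infty}\|\Pi z(t)\|
\le\frac{\overline p\,\|A\|+\|M\|}{\gamma\,\underline p}\,\|\delta\|.
\label{eq:bias}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the trajectory and its equilibrium.}
By conservation and Lemma~\ref{lem:eq}, $Ce=r(\zeta)-r(\zeta^\mu)=0$. Also $\dot e=Ae+B\psi$ with $\psi=[D\zeta]_+-[D\zeta^\mu]_+$. So \eqref{eq:lmi} and \eqref{eq:sign} give $\frac{d}{dt}V(e)\le-2\gamma V(e)$, and (i) follows.

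\emph{Step 2: the two equilibria.}
We have $Cz=\mu$, so $(I-\Pi)z=C^\dagger Cz=\delta$. By (i), $z(t)$ converges to $y=\zeta^\mu-\zeta^0$. Write $y=b+\delta$ with $b=\Pi y$, and now let $\psi=[D\zeta^\mu]_+-[D\zeta^0]_+$. Lemma~\ref{lem:eq} gives
\[
Ay+B\psi=0,\qquad\psi=B^\top y .
\]
Since $\delta\perp\ker C$ and $CB=0$, we have $B^\top\delta=0$. Thus $\psi=B^\top b$ and $D\delta=-E_x\delta$, so $\|\psi\|\le\|b\|$ and $\|D\delta\|\le\|\delta\|$. Substituting $(b,\psi)$ into \eqref{eq:lmi} yields
\[
\begin{aligned}
\gamma\underline p\,\|b\|^2
&\le b^\top PA\delta+\psi^\top M(\psi-Dy)+\psi^\top MD\delta\\
&\le\bigl(\overline p\,\|A\|+\|M\|\bigr)\|b\|\,\|\delta\|.
\end{aligned}
\]
Here the middle term is nonpositive by \eqref{eq:sign}, and the first is bounded using $b,A\delta\in\ker C$. This proves \eqref{eq:bias}.
\end{proof}

\begin{remark}[The original statement in full]
Suppose $Cz(0)=0$. This holds under the standard tracker initialization, whatever the other components of the state. Then $\mu=0$ and $e=z$, so part (i) gives both estimates of \cite[Thm.~3]{lgm}, with the same $V$, rate and prefactor, on all of $\ker C$. For $Cz(0)\ne0$, that theorem refers to \cite[Lem.~10]{lgm}, which asserts $(I-\Pi)z(t)=\delta$ and $\limsup_{t\to\infty}\|\Pi z(t)\|\le K_0\|\delta\|$, where
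\[
K_0=\frac{\|P\|\|A\|+\|M\|\|D\|^2+\|D\|\sqrt{2\underline p\,\gamma\|M\|}}{\gamma\,\underline p}.
\]
Part (ii) implies this, because $\overline p\le\|P\|$ and $\|D\|^2=2$.
\end{remark}

\begin{remark}[What the proof avoids]
The classification \cite[Prop.~2]{lgm} shows that an equilibrium must be a KKT point. A Lyapunov argument needs only the converse, which is the substitution in Lemma~\ref{lem:eq}; uniqueness on each level set of $r$ then follows from part (i). The splitting into $\Pi z$ and $\delta$ comes from the proof of \cite[Lem.~10]{lgm}. There it is carried along the trajectory, which leads to an inequality $\dot V\le-2\gamma V+a_1\sqrt V+a_2$, followed by Young's inequality and a comparison argument. Step~2 uses the splitting only at the limit. At that point the derivative vanishes and $\|\psi\|\le\|b\|$, so a factor $\|b\|$ cancels.
\end{remark}

\section{Results Without the Certificate}
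\label{sec:supp}

Theorem~\ref{thm:main} is now proved. The two statements below use only Assumptions~\ref{as:cost} and~\ref{as:graph}.

\subsection{Classification of the Equilibria}

The classification is of interest even when the LMI is infeasible, and it too needs no extremal argument.

\begin{proposition}[All Equilibria]
\label{prop:all}
Every equilibrium $\zeta$ of \eqref{eq:flow} equals $\zeta^\mu$ with $\mu=r(\zeta)$.
\end{proposition}

\begin{proof}
Put $w=Lx$. The first four equations of \eqref{eq:flow} give $m=0$, $\lambda=q+\kappa\one_{nd}+\rho w$, $\sigma=-w/\gamma_s$ and $L(q+\sigma)=0$. The fifth then gives
\[
u:=[\lambda-x]_+=\lambda+\beta\rho w,\quad
v:=[x-\lambda]_+=x+\beta\rho w .
\]
Since $q+\sigma$ is a consensus vector, $u=\one_n\otimes\bar u+kw$ for some $\bar u$, where $k=\rho+\beta\rho+1/\gamma_s$. The blocks of $w$ sum to zero, so $\bar u$ is the average of the $u_i$ and is nonnegative. Now
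\[
0=u^\top v=(\one_n\otimes\bar u)^\top v+k\,x^\top Lx+k\beta\rho\|w\|^2
\]
is a sum of nonnegative terms, so $w=0$. Hence $\sigma=0$, and $x=v$ and $\lambda=u=q+\kappa\one_{nd}$ are nonnegative consensus vectors with disjoint supports. By the definition of $r$, their blocks satisfy $\lambda_i=\nabla F(x_i)+\kappa\one_d+\mu$. These are the KKT conditions of \eqref{eq:tilt}, so $\zeta=\zeta^\mu$.
\end{proof}

The case $\mu=0$ gives the conclusion of \cite[Prop.~2]{lgm} for quadratic costs. The restriction to $\mu=0$ enters that paper through its initialization assumption.

\subsection{A Bias Bound from the Hessians}

Because the limit is explicit, the usual monotonicity estimate for complementarity problems (see \cite{cps}) applies to it. Let $\bar H=\frac1n\sum_iH_i$ have extreme eigenvalues $\underline h\le\overline h$, and let $\ell\ge\max_i\|H_i\|$.

\begin{proposition}[Bias from the Problem Data]
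\label{prop:bias}
With $\delta=C^\dagger\mu$,
\begin{equation}
\|\zeta^\mu-\zeta^0\|^2\le(1+\ell^2)
\max\bigl\{\underline h^{-2},\,2\overline h/\underline h\bigr\}\,\|\delta\|^2 .
\label{eq:data}
\end{equation}
\end{proposition}

\begin{proof}
Put $\xi=\bar x^\mu-\bar x^0$ and $\theta=\bar\lambda^\mu-\bar\lambda^0$. Then $\mu=\theta-\bar H\xi$ by \eqref{eq:tilt}, and $\xi^\top\theta\le0$ by complementarity. Expanding $\mu^\top\bar H^{-1}\mu$ gives
\[
\xi^\top\bar H\xi+\theta^\top\bar H^{-1}\theta
\le\mu^\top\bar H^{-1}\mu\le\|\mu\|^2/\underline h .
\]
Therefore
\[
\begin{aligned}
\|\zeta^\mu-\zeta^0\|^2&=n\bigl(\|\xi\|^2+2\|\theta\|^2\bigr)\\
&\le n\max\{1/\underline h,\,2\overline h\}\,\|\mu\|^2/\underline h .
\end{aligned}
\]
Finally, $CC^\top=n^{-2}\sum_i(I+H_i^2)$ is invertible with norm at most $(1+\ell^2)/n$. So $\mu=C\delta$ and $n\|\mu\|^2\le(1+\ell^2)\|\delta\|^2$.
\end{proof}

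\begin{remark}[The nominal instance]
For the main example of \cite{lgm}, the reported data are $\underline h=0.596$, $\overline h=0.634$ and $\ell=0.75$. Then \eqref{eq:data} bounds the displacement of the limit by $2.10\,\|\delta\|$. The value measured in \cite[Table~III]{lgm} for small defects is $1.903\,\|\delta\|$. By contrast, $K_0$ and the constant in \eqref{eq:bias} are both at least $\|A\|/\gamma\ge\rho\|L\|/(\varepsilon\gamma)$. This exceeds $2900$ for the reported $\rho=10$, $\varepsilon=0.05$ and $\gamma=0.27$ on a ring of ten agents.
\end{remark}

\section{Conclusion}
\label{sec:concl}

The global convergence theorem of \cite{lgm} follows from an explicit family of equilibria and two substitutions into its LMI. The first substitution gives exponential convergence from every initial state, and the second gives the bias bound. As in \cite{lgm}, the costs are quadratic and feasibility of the LMI is a hypothesis. The separate results of that paper on the centralized kernel and on local convergence for nonquadratic costs are not treated here.

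\end{document}
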